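# The exact worst-case rate over real Banach spaces for affine and Hilbert-factorable inverse strongly monotone equations, attained by an inertial Halpern-type algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let $E$ be a real Banach space and let $A:E\to E^*$ be an $\alpha$-inverse strongly monotone operator with a zero of norm at most $R$. Assume that $A$ is affine or, more generally, that it factors with the same constant through a Hilbert space which is unknown to the algorithm. For every $N$, we determine the smallest residual $\|Ax\|$ that deterministic methods can guarantee in all such spaces with $N$ evaluations of $A$. It equals $R/(\alpha\gamma_{N+1}^2)\sim\pi^2R/(\alpha\log^2N)$, where $\gamma_d$ is the norm of triangular truncation on $d\times d$ matrices. The upper bound comes from an inertial Halpern-type algorithm. The matching lower bound holds for affine operators on every space whose dual has no finite cotype, including $l_1$ and $L_1$. The asymptotic upper bound extends to inclusions $0\in Ax+Bx$, for monotone $B$ with an available resolvent, when the residual is measured with an enlargement of $B$. In infinite-dimensional UMD spaces, by contrast, the optimal residual for these equations has order $1/N$.

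**Keywords** Inverse strongly monotone · Halpern iteration · Oracle complexity · Triangular truncation · Image recovery

**Mathematics Subject Classification** 47H05 · 47J25 · 46B07 · 65J15 · 90C60

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. We consider the problem

$$\text{find}\quad z\in E\quad\text{with}\quad 0\in Az+Bz, \tag{1}$$

where $B:E\to2^{E^*}$ is monotone and $A:E\to E^*$ is *$\alpha$-inverse strongly monotone* for some $\alpha>0$, that is,

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in E.$$

In a Hilbert space, the classical method for (1) is forward-backward splitting (Passty 1979). For $B=0$, the best possible performance there is known exactly. The iteration of Halpern (1967), in the form

$$x_1=0,\qquad x_{k+1}=\tfrac{k}{k+1}\,(x_k-2\alpha Ax_k), \tag{2}$$

gives $\|Ax_{N+1}\|\le\|z\|/(\alpha(N+1))$ (Lieder 2021; Kim 2021). Park and Ryu (2022) proved that this bound is optimal among deterministic methods. Earlier lower bounds are due to Nemirovski (1992) and Diakonikolas (2020).

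Halpern's iteration keeps the rate $O(1/N)$ for nonexpansive self-maps of any normed space (Sabach and Shtern 2017). However, (2) has no meaning when $A$ takes values in $E^*$, and one has to use the duality map $J$. Shehu (2019) and Kimura and Nakajo (2019) obtained strongly convergent methods of this kind in 2-uniformly convex and uniformly smooth spaces. In the same setting, Muangchoo et al. (2022) added an inertial step in the sense of Polyak (1964) and proposed

$$\begin{cases}x_n=J^{-1}\big(Ja_n+\tau_n(Ja_n-Ja_{n-1})\big),\\ w_n=(J+\nu_nB)^{-1}(Jx_n-\nu_nAx_n),\\ a_{n+1}=J^{-1}\big(\varepsilon_nJx_n+(1-\varepsilon_n)(\mu_nJu+(1-\mu_n)Jw_n)\big).\end{cases} \tag{3}$$

Their theorem concerns strong convergence and contains no rate. They compared the speed of (3) with that of its predecessors by experiments, in all of which $A$ is affine. This raises two questions. Is any geometric hypothesis on $E$ needed for such operators? What is the fastest possible method?

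The standard non-Euclidean rates rely on a strongly convex distance-generating function (Nemirovski 2004). On $l_1^n$ they contain a factor $\log n$. They are unavailable on $l_1$, because a bounded uniformly convex function on the unit ball forces superreflexivity (Borwein et al. 2009). The Frank–Wolfe method needs no such function, but the rates of Hough (2026) for non-gradient operators concern strongly convex subsets of Euclidean space.

In this work, we answer both questions for affine operators, and for the larger class of nonlinear operators that factor through a Hilbert space in the sense of (4) below. Only values of $A$ are available to the algorithm. Let $\gamma_d$ be the norm of the map that deletes the entries above the diagonal of a $d\times d$ matrix. We prove the following for this class.

- For $B=0$, the optimal deterministic residual after $N$ evaluations, in the worst case over all Banach spaces, is exactly $R/(\alpha\gamma_{N+1}^2)$, where $R$ bounds the norm of a solution. Every space whose dual has no finite cotype is a worst case (Theorem 3.4).
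- For monotone $B$ with an exact or approximate resolvent, the algorithm reaches the residual $(\pi^2+o(1))R/(\alpha\log^2N)$, measured with an enlargement of $B$ (Theorem 3.1 and Corollary 3.2).
- For $B=0$ in an infinite-dimensional UMD space, the optimal order is $1/N$ (Theorem 3.5). This includes $L_p$ for $2<p<\infty$, which is not 2-uniformly convex.

To our knowledge, neither the exact value nor the order $1/\log^2N$ has appeared in the literature, even for linear equations.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. Matrices carry the spectral norm unless otherwise indicated.

An operator $A:E\to E^*$ is called *$\alpha$-factorable* if there are a real Hilbert space $H$, a linear map $W:H\to E^*$ with $\|W\|\le1$, and a map $F:E\to H$ such that, for all $x,y\in E$,

$$Ax-Ay=W(Fx-Fy),\qquad \langle Ax-Ay,x-y\rangle\ge\alpha\|Fx-Fy\|^2. \tag{4}$$

Such an operator is $\alpha$-inverse strongly monotone, and hence $1/\alpha$-Lipschitz.

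For $\delta\ge0$, the approximate duality map of Gossez (1971) is

$$J_\delta s=\{s^*\in E^*:\ \tfrac12\|s\|^2+\tfrac12\|s^*\|^2\le\langle s^*,s\rangle+\delta\}. \tag{5}$$

Thus $J_0=J$, and $s^*\in J_\delta s$ implies $\|s\|\le\|s^*\|+\sqrt{2\delta}$. For $\nu>0$, the operator $J_\delta+\nu B$ is onto in each of the following cases:

- $E$ is reflexive, $B$ is maximal monotone and $\delta\ge0$ (see Simons 2008);
- $E$ is arbitrary, $B$ is maximal monotone of type (NI) and $\delta>0$ (Marques Alves and Svaiter 2008, Corollary 3.7).

The second case includes the subdifferentials of proper lower semicontinuous convex functions, and in particular $B=0$.

The $\varepsilon$-enlargement $B^\varepsilon s$ consists of all $b'\in E^*$ such that $\langle b'-b,s-x\rangle\ge-\varepsilon$ whenever $b\in Bx$ (see Burachik and Svaiter 1999). If $B=0$, then $B^\varepsilon s=\{0\}$.

A *method with $N$ evaluations* chooses $w_1\in E$, and then chooses each $w_{k+1}$ as an arbitrary function of $Aw_1,\dots,Aw_k$. Its output is $w_{N+1}$. It may depend on $E,\alpha,R$ and $N$. Put

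$$r_N(E)=\inf_{\text{methods}}\ \sup_A\ \frac{\alpha}{R}\,\|Aw_{N+1}\|,$$

where $A$ ranges over the $\alpha$-factorable operators with a zero of norm at most $R$. Define $r_N^{\rm aff}(E)$ in the same way for affine $\alpha$-inverse strongly monotone operators. By scaling, neither number depends on $\alpha$ or $R$.

**Lemma 2.1** *Every affine $\alpha$-inverse strongly monotone operator is $\alpha$-factorable, so $r_N^{\rm aff}(E)\le r_N(E)$. Moreover, if $L:E\to H$ is nonzero, bounded and linear, and $M:H\to H$ is $1$-inverse strongly monotone, then $L^*ML$ is $\|L\|^{-2}$-factorable.*

*Proof* Let $T$ be the linear part of the affine operator. The symmetric form $[x,y]=(\langle Tx,y\rangle+\langle Ty,x\rangle)/(2\alpha)$ satisfies $\|Tx\|^2\le[x,x]$. Let $H$ be the completion of $E$ modulo the null space of this form, and let $F$ be the canonical map. Then $Fx\mapsto Tx$ extends to a contraction $W$, and (4) holds. For the second assertion take $W=L^*/\|L\|$ and $F=\|L\|ML$. □

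The next lemma pairs an averaging step in $E$ with an inertial step in $E^*$. It uses inequalities between consecutive iterates, as in the analyses of (2) by Lieder (2021) and Kim (2021). For a unit vector $v\in\mathbb R^d$ with positive entries, set

$$V_0=0,\qquad V_k=v_1^2+\dots+v_k^2,\qquad \mu_k=v_k^2/V_k,\qquad \tau_k=V_{k-1}/v_k^2. \tag{6}$$

**Lemma 2.2** *Let $A$ be $\alpha$-factorable, let $y_1,\dots,y_d\in E$ and $x_0=0$, and put*

$$x_k=(1-\mu_k)x_{k-1}+\mu_ky_k,\qquad a_k=Ax_k+\tau_k(Ax_k-Ax_{k-1}). \tag{7}$$

*Then $\sum_kv_k^2y_k=x_d$ and $\sum_kv_k^2a_k=Ax_d$. For each $x\in E$ there are $h_1,\dots,h_d\in H$ with $Wh_k=a_k-Ax$ and*

$$\sum_kv_k^2\langle a_k-Ax,y_k-x\rangle\ge\alpha\sum_kv_k^2\|h_k\|^2. \tag{8}$$

*Proof* For any sequence $(\xi_k)$ write $\tilde\xi_k=\xi_k+\tau_k(\xi_k-\xi_{k-1})$. Then $v_k^2\tilde\xi_k=V_k\xi_k-V_{k-1}\xi_{k-1}$, and (7) gives $y_k=\tilde x_k$. The first two assertions follow by summation.

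For any bilinear form $\mathcal B$, expansion gives

$$v_k^2\mathcal B(\tilde\xi_k,\tilde\zeta_k)=V_k\mathcal B(\xi_k,\zeta_k)-V_{k-1}\mathcal B(\xi_{k-1},\zeta_{k-1})+V_k\tau_k\mathcal B(\xi_k-\xi_{k-1},\zeta_k-\zeta_{k-1}).$$

Hence the left side of (8) equals

$$\langle Ax_d-Ax,x_d-x\rangle+\sum_kV_k\tau_k\langle Ax_k-Ax_{k-1},x_k-x_{k-1}\rangle.$$

Put $h_k=Fx_k-Fx+\tau_k(Fx_k-Fx_{k-1})$. The same identity in $H$ gives

$$\sum_kv_k^2\|h_k\|^2=\|Fx_d-Fx\|^2+\sum_kV_k\tau_k\|Fx_k-Fx_{k-1}\|^2.$$

Now compare the two expressions term by term, using (4). □

For $Q\in\mathbb R^{d\times d}$, let $\Delta(Q)$ be the matrix with entries $Q_{jk}$ for $k\le j$ and zeros elsewhere. Put

$$\gamma_d=\max\{\|\Delta(Q)\|:\|Q\|\le1\}.$$

The logarithmic growth of $\gamma_d$ is classical (Kwapień and Pełczyński 1970). Angelos et al. (1992) proved that $\gamma_d/\log d\to1/\pi$; see also Mathias (1993).

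We call $(Q,u,v)$ an *admissible triple of order $d$ and gain $\gamma>0$* if $\|Q\|\le1$, the vectors $u,v\in\mathbb R^d$ have unit norm and positive entries, and

$$\Delta(Q)v=\gamma u,\qquad \Delta(Q)^Tu=\gamma v. \tag{9}$$

The last assertion of the next lemma is an instance of the Grothendieck–Haagerup factorization of Schur multipliers. We give a direct proof, since we also need positivity of $u$ and $v$.

**Lemma 2.3** *For each $d$ there is an admissible triple of order $d$ and gain $\gamma_d$. There are also vectors $\varphi_j,\psi_k\in\mathbb R^d$, $1\le j,k\le d$, with $|\varphi_j|=1$ and $|\psi_k|=\gamma_d$, such that $\varphi_j\cdot\psi_k$ equals $1$ for $k\le j$ and $0$ for $k>j$.*

*Proof* Let $M(u,v)=\Delta(uv^T)$. Since $u^T\Delta(Q)v=\operatorname{tr}(Q^TM(u,v))$, the number $\gamma_d$ is the maximum of the trace norm of $M(u,v)$ over unit vectors $u,v$. We may take these vectors nonnegative. We show by induction that a maximizer has no zero entry. This is clear for $d=1$.

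Let $(u,v)$ be a positive maximizer of order $d-1$, and put

$$u'=(u_1,\dots,u_{d-2},t,u_{d-1}),\qquad v'=(v_1,\dots,v_{d-2},v_{d-1}/\sqrt2,v_{d-1}/\sqrt2).$$

At $t=0$, the matrix $M(u',v')$ has trace norm $\gamma_{d-1}$, its row $d-1$ vanishes, and it annihilates $w=(e_{d-1}-e_d)/\sqrt2$. If $Q_0$ is the partial isometry in its polar decomposition, then $Q_0+e_{d-1}w^T$ is a contraction. Testing against this contraction gives

$$\gamma_d\ge\frac{\gamma_{d-1}+tv_{d-1}/2}{\sqrt{1+t^2}}>\gamma_{d-1}\qquad\text{for small }t>0.$$

Now suppose that a maximizer of order $d$ has $u_j=0$, and delete row $j$. If $j=d$, delete also the last column, which is zero. If $j<d$, merge the proportional columns $j$ and $j+1$, using the weight $(v_j^2+v_{j+1}^2)^{1/2}$. The nonzero singular values are unchanged, so $\gamma_d\le\gamma_{d-1}$, a contradiction. The case $v_k=0$ follows by transposing and reversing the indices.

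Take a positive maximizer and a singular value decomposition $M=X\Sigma Y^T$, and put $Q=XY^T$. Then $u^T\Delta(Q)v=\gamma_d\ge\|\Delta(Q)\|$, which forces (9) with $\gamma=\gamma_d$. Consequently,

$$(X\Sigma X^T)_{jj}=(MQ^T)_{jj}=\gamma_du_j^2,\qquad (Y\Sigma Y^T)_{kk}=(Q^TM)_{kk}=\gamma_dv_k^2.$$

The vectors $\varphi_j=\Sigma^{1/2}X^Te_j/(u_j\sqrt{\gamma_d})$ and $\psi_k=\sqrt{\gamma_d}\,\Sigma^{1/2}Y^Te_k/v_k$ therefore have the required properties. □

For inclusions we shall use an explicit matrix with nearly optimal gain and with $Qv$ small.

**Lemma 2.4** *For all large $d$ there is an admissible triple of order $d$ with gain $\gamma=(1+o(1))\pi^{-1}\log d$ and with $|Qv|\le(\log d)^{-2}$.*

*Proof* Put $m=d/(\log d)^5$, $q=1-1/m$ and $\ell=\log m$, with $d$ so large that $\ell\ge4$. Writing $n=j-k+1$, define $Q_{jk}=q^{|n|}/(\pi n)$ for $n\ne0$, and $Q_{jk}=0$ for $n=0$. Let

$$\xi(\theta)+i\omega(\theta)=-\log(1-qe^{i\theta})=\sum_{n\ge1}\frac{q^ne^{in\theta}}{n}.$$

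The matrices $Q$ and $\Delta(Q)$ are submatrices of the convolution operators on $l_2(\mathbb Z)$ with symbols $2i\omega/\pi$ and $(\xi+i\omega)/\pi$. Since $|\omega|<\pi/2$, we have $\|Q\|\le1$.

All entries of $\Delta(Q)^T\Delta(Q)$ are positive. By Perron's theorem, (9) holds with positive unit vectors $u,v$ and $\gamma=\|\Delta(Q)\|\le\ell/\pi$. Testing on constant vectors gives

$$\pi\gamma\ge\sum_{n\ge1}\frac{q^n}{n}\Big(1-\frac nd\Big)\ge\ell-\frac md.$$

Next, $e^{-\xi}\cos\omega=1-q\cos\theta\ge e^{-\ell}$, so $\xi\le\ell-\omega^2/2$. If $\xi\ge0$, then $\xi^2\le\ell(\ell-\omega^2/2)\le\ell^2-2\omega^2$. If $\xi<0$, the bound $\xi^2\le\ell^2-2\omega^2$ follows from $\xi\ge-\log2$ and $\ell\ge4$. Thus $\omega^2\le\ell^2-|\xi+i\omega|^2$ everywhere. With normalized measure on the circle, Parseval's identity gives

$$|Qv|^2\le\frac4{\pi^2}\int\omega^2|\hat v|^2\le\frac4{\pi^2}(\ell^2-\pi^2\gamma^2)\le\frac{8\ell m}{\pi^2d}\le(\log d)^{-4}.\qquad\square$$

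We also use four standard results, for which we refer to Diestel et al. (1995).

- **P1** (Auerbach). A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **P2** (Helly). Let $f_1,\dots,f_d\in E^*$, $t_1,\dots,t_d\in\mathbb R$ and $0\le\rho<1$. If $|\sum c_kt_k|\le\rho\|\sum c_kf_k\|$ for all $c\in\mathbb R^d$, then there is $z\in E$ with $\|z\|\le1$ and $\langle f_k,z\rangle=t_k$ for all $k$.
- **P3** (Maurey–Pisier). A Banach space has no finite cotype if and only if it contains $(1+\eta)$-isomorphic copies of $l_\infty^D$ for all $D$ and all $\eta>0$.
- **P4** (Dvoretzky). Every infinite-dimensional Banach space contains $(1+\eta)$-isomorphic copies of $l_2^D$ for all $D$ and all $\eta>0$.

## 3 Main results

The origin serves as the anchor. Any other anchor is obtained by translating $A$ and $B$.

**Theorem 3.1** *Let $E$ be a real Banach space, let $A:E\to E^*$ be $\alpha$-factorable and let $B:E\to2^{E^*}$ be monotone. Let $(Q,u,v)$ be an admissible triple of order $d$ and gain $\gamma$. Define $\mu_k,\tau_k$ by (6), and put $\nu=2\alpha\gamma^2$. Let $\delta\ge0$ be such that $J_\delta+\nu B$ is onto. Starting from $x_0=0$, generate for $k=1,\dots,d$*

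$$\begin{cases}
y_k=-\dfrac1{\gamma v_k}\displaystyle\sum_{j<k}Q_{jk}u_js_j,\\[1mm]
x_k=(1-\mu_k)x_{k-1}+\mu_ky_k,\\[1mm]
a_k=Ax_k+\tau_k(Ax_k-Ax_{k-1}),\\[1mm]
g_k=\dfrac1{\gamma u_k}\displaystyle\sum_{i\le k}Q_{ki}v_ia_i,\\[1mm]
s_k\in(J_\delta+\nu B)^{-1}(-\nu g_k).
\end{cases} \tag{10}$$

*Let $b_k\in Bs_k$ be the element supplied by the backward step, so that $-\nu(g_k+b_k)\in J_\delta s_k$. Put $\bar s=\sum_ku_k^2s_k$ and $\bar b=\sum_ku_k^2b_k$. Then*

$$\langle Ax+b,\bar s-x\rangle\le\frac{\|x\|^2+2\delta}{4\alpha\gamma^2}\qquad\text{whenever }b\in Bx. \tag{11}$$

*If $z$ solves (1) and $R\ge\|z\|+\sqrt{2\delta}$, then, with $\varepsilon=R^2/(\alpha\gamma^2)$,*

$$\|Ax_d+\bar b\|\le\frac{R}{\alpha\gamma^2},\qquad \bar b\in B^{\varepsilon}\bar s,\qquad \|x_d-\bar s\|\le\frac{2R\,|Qv|}{\gamma}. \tag{12}$$

*Proof* By the second equation in (9) and Lemma 2.2,

$$\sum_ju_j^2g_j=\sum_kv_k^2a_k=Ax_d. \tag{13}$$

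We begin with an estimate that does not depend on how the points $s_k$ are chosen. Fix $x\in E$, take $h_k$ from Lemma 2.2, and define

$$c_j=\sum_{k=1}^dQ_{jk}v_k(a_k-Ax)=W\Big(\sum_{k=1}^dQ_{jk}v_kh_k\Big).$$

Because $H$ is a Hilbert space, $Q$ acts as a contraction on $H^d$. Hence (8) gives

$$\alpha\sum_j\|c_j\|^2\le\alpha\sum_kv_k^2\|h_k\|^2\le\sum_kv_k^2\langle a_k-Ax,y_k-x\rangle. \tag{14}$$

Split the sum defining $c_j$ into the ranges $k\le j$ and $k>j$. The first equation in (9) and the definitions of $g_j$ and $y_k$ give

$$\frac1\gamma\sum_ju_j\langle c_j,s_j\rangle=\sum_ju_j^2\langle g_j-Ax,s_j\rangle-\sum_kv_k^2\langle a_k-Ax,y_k\rangle.$$

By (13), the right side is unchanged if $s_j$ and $y_k$ are replaced there by $s_j-x$ and $y_k-x$. Put $S=(\sum_ju_j^2\|s_j\|^2)^{1/2}$. Using (14), we obtain

$$\sum_ju_j^2\langle g_j-Ax,s_j-x\rangle\ge\sum_j\Big(\alpha\|c_j\|^2-\frac{u_j}{\gamma}\|c_j\|\|s_j\|\Big)\ge-\frac{S^2}{4\alpha\gamma^2}=-\frac{S^2}{2\nu}. \tag{15}$$

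Next, we use the backward step. Put $s_k^*=-\nu(g_k+b_k)$, $\bar s^*=\sum_ku_k^2s_k^*$ and $G=(\sum_ku_k^2\|s_k^*\|^2)^{1/2}$. By (5),

$$\sum_ku_k^2\langle s_k^*,s_k\rangle\ge\frac{S^2+G^2}{2}-\delta,\qquad S\le G+\sqrt{2\delta},\qquad\|\bar s^*\|\le G. \tag{16}$$

Let $b\in Bx$. Substitute $g_k-Ax=-s_k^*/\nu-(b_k-b)-(Ax+b)$ in (15). Since $\langle b_k-b,s_k-x\rangle\ge0$, the relations (16) give

$$\nu\langle Ax+b,\bar s-x\rangle+\tfrac12G^2\le G\|x\|+\delta. \tag{17}$$

This proves (11), because $G\|x\|-G^2/2\le\|x\|^2/2$.

Now take $x=z$ and $b=-Az$ in (17). We get $G^2\le2G\|z\|+2\delta$, so $G\le2\|z\|+\sqrt{2\delta}$. Therefore

$$S\le G+\sqrt{2\delta}\le2R.$$

By (13), $Ax_d+\bar b=-\bar s^*/\nu$, and the first assertion of (12) follows.

For the second assertion, put $\varepsilon_0=\sum_ku_k^2\langle b_k-\bar b,s_k\rangle$. For any $b\in Bx$, the usual transportation identity reads

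$$0\le\sum_ku_k^2\langle b_k-b,s_k-x\rangle=\langle\bar b-b,\bar s-x\rangle+\varepsilon_0.$$

It therefore suffices to show that $\varepsilon_0\le\varepsilon$. We have $\nu(b_k-\bar b)=-\nu(g_k-Ax_d)-(s_k^*-\bar s^*)$. Applying (15) at $x=x_d$, together with (13) and (16), yields

$$\nu\varepsilon_0\le\tfrac12S^2-\sum_ku_k^2\langle s_k^*,s_k\rangle+\langle\bar s^*,\bar s\rangle\le\delta-\tfrac12G^2+GS\le\tfrac12\big(G+\sqrt{2\delta}\big)^2\le2R^2=\nu\varepsilon.$$

Finally, $\sum_{k>j}Q_{jk}v_k=(Qv)_j-\gamma u_j$, so

$$x_d=\sum_kv_k^2y_k=\bar s-\frac1\gamma\sum_ju_j(Qv)_js_j.$$

The Cauchy–Schwarz inequality gives $\|x_d-\bar s\|\le|Qv|S/\gamma$, which is the last assertion. □

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, let $z$ solve (1) and let $R\ge\|z\|+\sqrt{2\delta}$. With the triple of Lemma 2.4 of order $N$, algorithm (10) uses $N$ evaluations of $A$ and $N$ backward steps. It produces $\bar b\in B^\varepsilon\bar s$ with*

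$$\|A\bar s+\bar b\|\le\frac{(\pi^2+o(1))R}{\alpha\log^2N},\qquad\varepsilon\le\frac{(\pi^2+o(1))R^2}{\alpha\log^2N},$$

*where the terms $o(1)$ depend only on $N$.*

*Proof* By (12), $\|A\bar s-Ax_d\|\le\|\bar s-x_d\|/\alpha=O(R/(\alpha\log^3N))$. Combine this with the first two assertions of (12). □

We turn to lower bounds. The following lemma is a resisting-oracle argument in the tradition of Nemirovski (1992). It places no span restriction on the method.

**Lemma 3.3** *Let $d=N+1$ and $\kappa>0$. Let $\psi_1,\dots,\psi_d\in\mathbb R^d$ be linearly independent vectors of common length $\sigma$. Suppose that a rule assigns to each sequence $w_1,\dots,w_k\in E$, $k\le d$, a functional $f_k\in E^*$ vanishing at $w_1,\dots,w_k$. Suppose also that, along every sequence $w_1,\dots,w_d$,*

$$\kappa\Big|\sum_kc_k\Big|\le\Big\|\sum_kc_kf_k\Big\|\le\Big|\sum_kc_k\psi_k\Big|\qquad\text{for all }c\in\mathbb R^d. \tag{18}$$

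*Then $r_N^{\rm aff}(E)\ge\kappa^2/\sigma^2$.*

*Proof* Take $\alpha=R=1$, and fix a method and a number $0<t<\kappa$. Define

$$\Gamma_{li}=\sigma^2\quad(l\ge i),\qquad \Gamma_{li}=2\psi_l\cdot\psi_i-\sigma^2\quad(l<i).$$

Then $c^T\Gamma c=|\sum_ic_i\psi_i|^2$. In particular, all leading principal submatrices of $\Gamma$ are invertible.

When the method produces $w_k$, form $f_k$ and solve

$$\sum_{i\le k}\Gamma_{li}c_i^{(k)}=\langle f_l,w_k\rangle-t,\qquad l=1,\dots,k. \tag{19}$$

Return the answer $\sum_{i\le k}c_i^{(k)}f_i$. Treat the output $w_d$ in the same way. We show that a single affine operator accounts for all these answers.

By (18) and P2, there is $z$ with $\|z\|\le1$ and $\langle f_l,z\rangle=t$ for all $l$. Define

$$Ax=\sum_ic_i(x)f_i,\qquad\text{where }\ \Gamma c(x)=(\langle f_l,x-z\rangle)_{l=1}^d.$$

This operator is affine and $Az=0$. For $c=c(x)-c(y)$, inequality (18) gives

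$$\langle Ax-Ay,x-y\rangle=c^T\Gamma c\ge\|Ax-Ay\|^2.$$

Extend $c^{(k)}$ by zeros. For $l\ge k$ we have $\langle f_l,w_k\rangle=0$, so the $l$th equation for $c(w_k)$, evaluated at $c^{(k)}$, reads

$$\sigma^2\sum_{i\le k}c_i^{(k)}=-t.$$

This is the $k$th equation of (19). Hence $c(w_k)=c^{(k)}$, and every answer equals $Aw_k$. For $k=d$, the last display and (18) give $\|Aw_d\|\ge\kappa t/\sigma^2$. Let $t\uparrow\kappa$. □

**Theorem 3.4** *Let $N\ge1$. Every real Banach space $E$ satisfies $r_N(E)\le\gamma_{N+1}^{-2}$. If $E^*$ has no finite cotype, then*

$$r_N^{\rm aff}(E)=r_N(E)=\frac1{\gamma_{N+1}^2}=\frac{\pi^2+o(1)}{\log^2N}. \tag{20}$$

*Moreover, for fixed $N$, $r_N^{\rm aff}(l_p)\to\gamma_{N+1}^{-2}$ as $p\downarrow1$.*

*Proof* Let $d=N+1$. Apply Theorem 3.1 with $B=0$ and the triple of Lemma 2.3. The point $x_d$ depends only on $Ax_1,\dots,Ax_{d-1}$, so it is the output of a method with $N$ evaluations. By (12),

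$$\|Ax_d\|\le\frac{\|z\|+\sqrt{2\delta}}{\alpha\gamma_d^2}.$$

Letting $\delta\downarrow0$ proves the upper bound.

For the lower bound, fix $0<\eta<1/2$, and put $K=\lceil2d^2/\eta\rceil$ and $D=K^d$. Suppose that $e_1^*,\dots,e_D^*\in E^*$ satisfy

$$(1-\eta)\max_i|t_i|\le\Big\|\sum_it_ie_i^*\Big\|\le\max_i|t_i|\qquad\text{for all }t\in\mathbb R^D. \tag{21}$$

By P3, such functionals exist when $E^*$ has no finite cotype. They also exist for $E=l_p$ with $p$ close to $1$: multiply the first $D$ coordinate functionals by $D^{1/p-1}$. Note that (21) implies $\sum_i|\langle e_i^*,x\rangle|\le\|x\|$. For a set $I$ of indices, write $\chi_I=\sum_{i\in I}e_i^*$.

We now define the rule required by Lemma 3.3, starting from $I_0=\{1,\dots,D\}$. Given $w_1,\dots,w_k$, choose a basis $\zeta_1,\dots,\zeta_r$ of their span as in P1, where $r\le d$. Split $I_{k-1}$ into $K$ parts of equal size. One part, which we call $I_k$, satisfies

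$$\sum_{l=1}^r|\langle\chi_{I_k},\zeta_l\rangle|\le d/K.$$

The restriction of $\chi_{I_k}$ to the span thus has norm at most $d/K$. By the Hahn–Banach theorem, there is $f_k\in E^*$ that vanishes on the span and satisfies $\|f_k-\chi_{I_k}\|\le d/K$.

For $c\in\mathbb R^d$ put $m(c)=\max_j|c_1+\dots+c_j|$, and set $I_{d+1}=\emptyset$. Each set $I_j\setminus I_{j+1}$ is nonempty, and on it the coefficient of $e_i^*$ in $\sum_kc_k\chi_{I_k}$ is $c_1+\dots+c_j$. Since $|c_k|\le2m(c)$, we also have $\|\sum_kc_k(f_k-\chi_{I_k})\|\le\eta\,m(c)$. Hence (21) gives

$$(1-2\eta)\,m(c)\le\Big\|\sum_kc_kf_k\Big\|\le(1+\eta)\,m(c).$$

The vectors $\psi_k$ of Lemma 2.3 are linearly independent, because the matrix $(\varphi_j\cdot\psi_k)$ is invertible. They satisfy

$$\Big|\sum_kc_k\Big|\le m(c)=\max_j\Big|\varphi_j\cdot\sum_kc_k\psi_k\Big|\le\Big|\sum_kc_k\psi_k\Big|.$$

Lemma 3.3, applied with $\kappa=1-2\eta$ and the vectors $(1+\eta)\psi_k$, yields

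$$r_N^{\rm aff}(E)\ge\Big(\frac{1-2\eta}{1+\eta}\Big)^2\frac1{\gamma_d^2}.$$

Since $\eta$ is arbitrary, both remaining assertions follow. □

In particular, the constant $\pi^2$ in the residual bound of Corollary 3.2 cannot be reduced by any deterministic method, even for $B=0$.

Recall that $E$ is a *UMD space* if there is $\beta<\infty$ such that

$$\mathbb E\Big\|\sum_k\epsilon_k\xi_k\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_k\xi_k\Big\|^2$$

for all finite square-integrable martingale difference sequences $(\xi_k)$ and all signs $\epsilon_k$. Such a space is reflexive, and $E^*$ satisfies the same inequality. The spaces $L_p$, $1<p<\infty$, are examples (see Hytönen et al. 2016). The next proof combines Lemma 2.2 with the method of Burkholder (1986), in the manner used for online learning by Foster et al. (2017).

**Theorem 3.5** *Every infinite-dimensional real Banach space satisfies $r_N^{\rm aff}(E)\ge1/(N+1)$. If $E$ is a UMD space with constant $\beta$, then $r_N(E)\le\beta^2/(N+1)$.*

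*Proof* Let $d=N+1$ and $0<\eta<1$. By P4, some $2d$-dimensional subspace of $E^*$ carries a Euclidean norm with $(1-\eta)|f|\le\|f\|\le|f|$. In this subspace choose a Euclidean unit vector $f_k$ that is orthogonal to $f_1,\dots,f_{k-1}$ and vanishes at $w_1,\dots,w_k$. This is possible because there are only $2k-1$ linear conditions. Then (18) holds with $\psi_k=e_k$ and $\kappa=(1-\eta)/\sqrt d$. Lemma 3.3 gives the first assertion as $\eta\downarrow0$.

For the second assertion, let $\rho(a_1,\dots,a_d)$ be the average of $\|\sum_k\epsilon_ka_k\|^2$ over all signs, where $a_k\in E^*$. Define

$$U_d(a_1,\dots,a_d)=\Big\|\sum_ka_k\Big\|^2-\beta^2\rho(a_1,\dots,a_d),$$

$$U_k(a_1,\dots,a_k)=\sup\mathbb E\,U_d(a_1,\dots,a_k,\xi_{k+1},\dots,\xi_d).$$

Here and below, the supremum is over mean-zero martingale difference sequences on finite probability spaces. Applying the UMD inequality to $(\epsilon_k\xi_k)$ and averaging over signs gives $U_0\le0$.

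Suppose that $U_{k-1}(a_1,\dots,a_{k-1})<\infty$, and put

$$\Phi(a)=\sup\mathbb E\,U_d(a_1,\dots,a_{k-1},a+\xi_k,\xi_{k+1},\dots,\xi_d),\qquad a\in E^*.$$

This function is concave, since a random choice between two competing sequences can be absorbed into $\xi_k$. It is bounded below on bounded sets, as one sees by taking all $\xi_i=0$. It is finite at $0$, where it equals $U_{k-1}$. Therefore $\Phi$ is finite and continuous, and it has a supergradient $-\zeta_k\in E^{**}=E$ at $0$. The vector $\zeta_k$ depends only on $a_1,\dots,a_{k-1}$, and for every $a_k$,

$$U_k(a_1,\dots,a_k)\le\Phi(a_k)\le U_{k-1}(a_1,\dots,a_{k-1})-\langle a_k,\zeta_k\rangle.$$

By induction, all $U_k$ are finite and $U_d(a_1,\dots,a_d)\le-\sum_k\langle a_k,\zeta_k\rangle$.

Run (7) with $v_k^2=1/d$ and $y_k=\alpha\beta^{-2}\zeta_k$. Let $Az=0$, and apply Lemma 2.2 at $x=z$. Since $a_k=Wh_k$, we have $\rho(a_1,\dots,a_d)\le\sum_k\|h_k\|^2$. Thus (8) gives

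$$\frac{\alpha}{\beta^2}\Big\|\sum_ka_k\Big\|^2\le\alpha\rho(a_1,\dots,a_d)-\sum_k\langle a_k,y_k\rangle\le-\Big\langle\sum_ka_k,z\Big\rangle.$$

As $\sum_ka_k=d\,Ax_d$, we conclude that $\|Ax_d\|\le\beta^2\|z\|/(\alpha d)$. The point $x_d$ requires only $d-1=N$ evaluations. □

**Remark 1** In a Hilbert space, $\beta=1$ and $\zeta_k=-2\sum_{i<k}a_i=-2(k-1)Ax_{k-1}$. The method in the last proof is then exactly Halpern's iteration (2). Algorithm (10) uses the same recursion (7), with different weights and a different choice of $y_k$.

## 4 An application and a numerical example

In image recovery one observes $o=Lx+\text{noise}$, and seeks a sparse image $x\in\mathbb R^n$ by solving (1) with

$$Ax=P(Lx-o),\qquad B=\partial(\lambda\|\cdot\|_1),\qquad\lambda>0.$$

For $P=L^T$, this is the model treated by Muangchoo et al. (2022). If the linear back-projector $P$ only approximates $L^T$, then $A$ need not be a gradient.

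Give $\mathbb R^n$ the $l_1$-norm, and assume that $\langle PLx,x\rangle\ge\alpha\|PLx\|_\infty^2$ for all $x$. By Lemma 2.1, Theorem 3.1 applies with $\delta=0$. The backward step minimizes $\|s\|_1^2/(2\nu)+\lambda\|s\|_1+\langle g_k,s\rangle$, and one minimizer is

$$s_k=-\nu\max\{|g_{k,i}|-\lambda,0\}\operatorname{sign}(g_{k,i})\,e_i,\qquad i\in\arg\max_l|g_{k,l}|.$$

Thus $\bar s$ has at most $d$ nonzero entries. If a solution of $l_1$-norm at most $R$ exists, the bounds (12) hold, and they involve the number of pixels only through $\alpha$ and $R$. The transpose of $PL$ is never used.

**Example 1** (One evaluation) Let $B=0$ and $d=2$. It is known that $\gamma_2=2/\sqrt3$ (Angelos et al. 1992), and a triple with this gain is

$$Q=\frac1{\sqrt3}\begin{pmatrix}\sqrt2&-1\\1&\sqrt2\end{pmatrix},\qquad u=\frac{(1,\sqrt2)}{\sqrt3},\qquad v=\frac{(\sqrt2,1)}{\sqrt3}.$$

With $\delta=0$, algorithm (10) reduces to $x_2\in-\frac49\alpha J^{-1}(A0)$ and guarantees $\|Ax_2\|\le\frac34R/\alpha$. The optimal constant in Hilbert spaces is $\frac12$.

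To see equality, take $E=l_1^2$ and $A(s,t)=\frac34(s+t-1,\;t-1)$. Since $s^2+st+t^2\ge\frac34\max\{(s+t)^2,t^2\}$, this operator is $1$-inverse strongly monotone. Its zero $(0,1)$ has norm $1$. The point $x_2=(\frac13,0)$ is a permitted output, and $Ax_2=(-\frac12,-\frac34)$ has dual norm $\frac34$.

## 5 Discussion

Triangular truncation appears for the following reason. The Hilbert factorization controls the combinations $c_j$ formed with the whole matrix $Q$. At step $j$, however, the algorithm knows only the terms with $k\le j$. The points $y_k$ are chosen to cancel the remaining terms, following the idea of Drori and Taylor (2020) of reading the coefficients of a method from its proof. The matrix that maximizes the gain then also supplies the hardest operator, through Lemma 2.3.

Formula (20) applies to $l_1$, $L_1[0,1]$, the space of measures on $[0,1]$ and the trace class, under every equivalent norm. On the Lebesgue scale, the optimal order for factorable equations is therefore $1/N$ for each $1<p<\infty$ and $1/\log^2N$ for $p=1$. The last assertion of Theorem 3.4 shows that $\gamma_{N+1}^{-2}$ is also the supremum of $r_N(E)$ over all 2-uniformly convex and uniformly smooth spaces.

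The results have the following limits.

- They do not cover nonlinear inverse strongly monotone operators that lack the factorization (4).
- The lower bounds concern deterministic methods that use only values of $A$.
- For $B\ne0$, the bound at a single point involves an enlargement and is shown to be optimal only asymptotically.
- Algorithm (10) needs $\alpha$ and the number of steps in advance, and it stores its history. We estimate residuals and make no claim about convergence of its iterates.
- The method of Theorem 3.5 is not explicit in a general UMD space.

## 6 Conclusion

For affine and Hilbert-factorable inverse strongly monotone equations, the optimal normalized residual of deterministic methods lies between $1/(N+1)$ and $1/\gamma_{N+1}^2$ in every infinite-dimensional real Banach space. Hilbert spaces attain the first value, and spaces whose dual has no finite cotype attain the second. The inertial Halpern-type algorithm (10) achieves the second value in every space, up to an arbitrarily small tolerance in the backward step, and it extends to monotone inclusions.

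## References

Angelos JR, Cowen CC, Narayan SK (1992) Triangular truncation and finding the norm of a Hadamard multiplier. Linear Algebra Appl 170:117–135

Borwein J, Guirao AJ, Hájek P, Vanderwerff J (2009) Uniformly convex functions on Banach spaces. Proc Am Math Soc 137:1081–1091

Burachik RS, Svaiter BF (1999) ε-Enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal 7:117–132

Burkholder DL (1986) Martingales and Fourier analysis in Banach spaces. In: Probability and analysis. Lecture Notes in Mathematics, vol 1206. Springer, Berlin, pp 61–108

Diakonikolas J (2020) Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872

Diestel J, Jarchow H, Tonge A (1995) Absolutely summing operators. Cambridge University Press, Cambridge

Drori Y, Taylor AB (2020) Efficient first-order methods for convex minimization: a constructive approach. Math Program 184:183–220

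Foster DJ, Rakhlin A, Sridharan K (2017) ZigZag: a new approach to adaptive online learning. In: Conference on Learning Theory, PMLR 65

Gossez J-P (1971) Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs. J Math Anal Appl 34:371–395

Halpern B (1967) Fixed points of nonexpanding maps. Bull Am Math Soc 73:957–961

Hough M (2026) Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104

Hytönen T, van Neerven J, Veraar M, Weis L (2016) Analysis in Banach spaces, vol I. Springer, Cham

Kim D (2021) Accelerated proximal point method for maximally monotone operators. Math Program 190:57–87

Kimura Y, Nakajo K (2019) Strong convergence for a modified forward–backward splitting method in Banach spaces. J Nonlinear Var Anal 3:5–18

Kwapień S, Pełczyński A (1970) The main triangle projection in matrix spaces and its applications. Studia Math 34:43–68

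Lieder F (2021) On the convergence rate of the Halpern-iteration. Optim Lett 15:405–418

Marques Alves M, Svaiter BF (2008) On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces. arXiv:0805.4609

Mathias R (1993) The Hadamard operator norm of a circulant and applications. SIAM J Matrix Anal Appl 14:1152–1167

Muangchoo K, Adamu A, Ibrahim AH, Abubakar AB (2022) An inertial Halpern-type algorithm involving monotone operators on real Banach spaces with application to image recovery problems. Comput Appl Math 41:364

Nemirovski A (1992) Information-based complexity of linear operator equations. J Complexity 8:153–175

Nemirovski A (2004) Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J Optim 15:229–251

Park J, Ryu EK (2022) Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning, PMLR 162

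Passty GB (1979) Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J Math Anal Appl 72:383–390

Polyak BT (1964) Some methods of speeding up the convergence of iteration methods. USSR Comput Math Math Phys 4(5):1–17

Sabach S, Shtern S (2017) A first order method for solving convex bilevel optimization problems. SIAM J Optim 27:640–660

Shehu Y (2019) Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces. Results Math 74:138

Simons S (2008) From Hahn–Banach to monotonicity. Lecture Notes in Mathematics, vol 1693. Springer, Berlin
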